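# Mini-batch Tempering by an Inequality of Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wong (2017) argued that Metropolis–Hastings on mini-batches of size $n^\tau$, with the average log likelihood scaled by $n^\lambda$, asymptotically samples the posterior at temperature $n^{1-\lambda}$ whenever $\lambda<\tau$. Their derivation treats the mini-batch noise as exactly normal. We give a short elementary proof that covers the same range, gives the same rate, and uses no normal approximation. The invariant density is a power of a certain mean of the $n$ likelihoods. This mean lies between the geometric mean and the power mean of order $n^{\lambda-\tau}$, and the condition $\lambda<\tau$ says that this order tends to zero.

## 1 Introduction

Let $x_1,\dots,x_n$ be observations with finite log likelihoods $l_i(\theta)=\log p(x_i\mid\theta)$. Write

$$\mu(\theta)=\frac1n\sum_{i=1}^n l_i(\theta),\qquad \sigma_\theta^2=\frac1n\sum_{i=1}^n\big(l_i(\theta)-\mu(\theta)\big)^2 .$$

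Under a flat prior, the posterior at temperature $T$ is $\pi_T(\theta)\propto e^{n\mu(\theta)/T}$. A Metropolis–Hastings (MH) step for this target reads all $n$ observations.

The MINT sampler of Li and Wong [1] reads only $m=n^\tau$ of them, where $0<\tau<1$. Their main theorem says that for every $\lambda<\tau$ its invariant distribution $f^*$ is asymptotically $\pi_T$, with $T=n^{1-\lambda}$. The meaning is that, uniformly in $\theta$,

$$f^*(\theta)\ \propto\ \exp\Big\{n^\lambda\mu(\theta)\big(1+O(n^{-(\tau-\lambda)})\big)\Big\}.\tag{1}$$

They derive (1) from two assumptions: the mini-batch mean is normally distributed, and $\gamma(\theta)=\sigma_\theta^2/(2\mu(\theta))$ is uniformly bounded.

This paper makes three contributions.

1. We prove (1), for all $\lambda<\tau$, from a deterministic inequality about $n$ positive numbers. The whole proof is in Section 3.2. It uses no limit theorem, no concentration inequality, and no smoothness or compactness in $\theta$.
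2. We remove normality. In its place, the bound on $\gamma$ is required to persist under a slight exponential reweighting of the data, an operation that does not change the variance of a normal law. Some substitute is necessary, because bounded $\gamma$ alone does not imply (1) (Appendix A.1).
3. The same method recovers $\gamma(\theta)$ as the exact coefficient of the error term (Section 5).

## 2 Related work

Bardenet, Doucet and Holmes [2, Sections 6.1 and 6.3] noted a link between subsampling and tempering. The later analyses closest to ours fall into three groups.

**The normal approximation approach.** Li and Wong [1] add the scaled error $t$ of the mini-batch mean to the state. They give it a normal density by appeal to the central limit theorem, integrate it out, and check that its unknown variance cancels from the MH ratio. The integral is $\mathbb E e^{\epsilon t}$ with $\epsilon=n^{\lambda-\tau/2}$. The central limit theorem does not control this quantity, and $\epsilon\to\infty$ when $\lambda>\tau/2$.

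**The batch augmentation approach.** The closest rigorous treatment of this chain is by Wu, Wang and Wong [3]. They add the batch itself to the state, as in pseudo-marginal MCMC [4], and our first step is theirs. Their Theorem 2 bounds $\mathrm{KL}(\pi_T\,\|\,f^*)$ with high probability over the data. It assumes a compact parameter space and Lipschitz conditions in both $x$ and $\theta$, and its growth condition forces $\lambda<\tau/2$. Section 3.3 recovers this convergence, for a fixed model, from the first of their assumptions alone.

**The independent sampling approach.** The invariant density factorizes if the algorithm is changed so that the batch comes from independent draws. Bieringer, Kasieczka, Steffen and Trabs [5, Section 2.2] use Bernoulli batches. For regression with bounded regression functions, they obtain a Kullback–Leibler bound of the same order as our Corollary 2. Zhao and Tang [6] sample with replacement and prove total variation bounds for Lipschitz losses on a compact space, including versions with control variates. MINT samples without replacement, so it has no such factorization.

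The inequality we use instead is classical. It is a case of Maclaurin's inequality [7, Theorem 52], and also of Hoeffding's comparison of sampling with and without replacement [8, Theorem 4]. We prove it in place, by the replacement argument familiar from the inequality of arithmetic and geometric means [7, Section 2.6]. Our contribution is the observation that it reduces the theorem to one application of Taylor's formula.

## 3 Mini-batch tempering

### 3.1 The algorithm

Put

$$\beta=n^\lambda,\qquad s=\beta/m=n^{-(\tau-\lambda)}.$$

We treat $m=n^\tau$ as an integer. Rounding is harmless, since the proof works for any integer $1\le m\le n$ and any $\beta>0$.

A *batch* is an $m$-element subset $I$ of $\{1,\dots,n\}$. Let

$$\hat\mu_I(\theta)=\frac1{|I|}\sum_{i\in I}l_i(\theta),\qquad w(\theta,I)=e^{\beta\hat\mu_I(\theta)} .$$

> **Algorithm 1 (one step of MINT from the state $(\theta,I)$).**
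>
> 1. Draw $\theta'$ from a proposal density $q(\theta\to\cdot)$, and independently draw a uniform batch $I'$.
> 2. Move to $(\theta',I')$ with probability
> $$r=\min\left\{1,\ \frac{w(\theta',I')\,q(\theta'\to\theta)}{w(\theta,I)\,q(\theta\to\theta')}\right\}.$$
> Otherwise stay at $(\theta,I)$.

The estimate at the current point is kept until a move is accepted, as in the chain analyzed in [1, Section 3.2]. Densities may be taken with respect to any $\sigma$-finite reference measure. Choosing the measure $\pi_0(\theta)^{1/T}d\theta$ covers a general prior $\pi_0$.

### 3.2 Analysis

Let $\sigma^2_\theta(u)$ be the variance of $l_i(\theta)$ when the index $i$ is drawn with probability proportional to $e^{u\,l_i(\theta)}$. Thus $\sigma_\theta^2(0)=\sigma_\theta^2$. Set

$$v_\theta=\max_{0\le u\le s}\sigma_\theta^2(u).$$

**Theorem 1.** *Let $0<\tau<1$ and $\lambda<\tau$. For every dataset and every proposal, MINT is reversible with respect to a measure whose $\theta$-marginal has a density $F$ satisfying*

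$$\beta\mu(\theta)\ \le\ \log F(\theta)\ \le\ \beta\Big(\mu(\theta)+\frac s2\,v_\theta\Big)\qquad\text{for all }\theta.\tag{2}$$

*In particular, if $v_\theta\le 2\Gamma\,|\mu(\theta)|$ for all $\theta$, then*

$$F(\theta)=\exp\big\{n^\lambda\mu(\theta)(1+\delta(\theta))\big\},\qquad \sup_\theta|\delta(\theta)|\le\Gamma\,n^{-(\tau-\lambda)}.\tag{3}$$

*For bounded $\Gamma$, this is (1).*

**Proof.** *The invariant density.* The quantity

$$w(\theta,I)\,q(\theta\to\theta')\,r=\min\big\{w(\theta,I)\,q(\theta\to\theta'),\ w(\theta',I')\,q(\theta'\to\theta)\big\}$$

is symmetric in the two states, and all batches are proposed with equal probability. So $w$ satisfies detailed balance. Up to a constant factor, its $\theta$-marginal is the average over a uniform batch,

$$F(\theta)=\mathbb E\,e^{\beta\hat\mu_I(\theta)}=\mathbb E\prod_{i\in I}a_i,\qquad a_i=e^{s\,l_i(\theta)} .$$

Fix $\theta$. Since $\mathbb E\hat\mu_I=\mu$, Jensen's inequality gives $F\ge e^{\beta\mu}$.

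*Equalizing the $a_i$.* Let $\bar a=\frac1n\sum_i a_i$. The polynomial $\mathbb E\prod_{i\in I}a_i$ is symmetric and multilinear, with nonnegative coefficients. As a function of two of its variables it therefore has the form $Pa_ia_j+Q(a_i+a_j)+S$ with $P\ge0$.

If the variables are not all equal, pick $a_i<\bar a<a_j$ and replace them by the positive numbers $\bar a$ and $a_i+a_j-\bar a$. Their sum is unchanged and their product grows by $(\bar a-a_i)(a_j-\bar a)$, so the polynomial does not decrease. After at most $n$ replacements every variable equals $\bar a$. Hence $F\le\bar a^{\,m}$.

*Taylor's formula.* The function $K(u)=\log\big(\frac1n\sum_i e^{ul_i}\big)$ has $K(0)=0$, $K'(0)=\mu$ and $K''(u)=\sigma^2_\theta(u)$. Therefore

$$\log F\le m\log\bar a=mK(s)\le m\Big(s\mu+\frac{s^2}2v_\theta\Big)=\beta\Big(\mu+\frac s2v_\theta\Big).$$

This proves (2), and (3) follows at once. ∎

In terms of the likelihoods $p_i=p(x_i\mid\theta)$, the proof shows

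$$\Big(\prod_i p_i\Big)^{1/n}\ \le\ F(\theta)^{1/\beta}\ \le\ \Big(\frac1n\sum_i p_i^{\,s}\Big)^{1/s}.$$

The $\beta$-th power of the left side is the unnormalized tempered posterior, and the right side approaches the left as $s\to0$.

Once $\sup|\delta|\le\varepsilon<1$, we have $F\le e^{(1-\varepsilon)\beta\mu}+e^{(1+\varepsilon)\beta\mu}$. So if the tempered posteriors are proper, $F$ is integrable and $f^*=F/\int F$.

### 3.3 The bound in practice

Theorem 1 also compares the normalized densities.

**Corollary 2.** *If $\pi_T$ is proper and $v_\theta\le V$ for all $\theta$, then*

$$\sup_\theta\Big|\log\frac{f^*(\theta)}{\pi_T(\theta)}\Big|\le\eta:=\frac{V\beta^2}{2m}=\frac V2\,n^{2\lambda-\tau}.$$

*Hence both Kullback–Leibler divergences and the total variation distance are at most $\eta$.*

**Proof.** By (2), $F/e^{\beta\mu}$ lies in $[1,e^\eta]$. So does $\int F/\int e^{\beta\mu}$, and $f^*/\pi_T$ is the quotient of the two. The divergence bounds follow by integration, and $f^*\ge e^{-\eta}\pi_T$ bounds the total variation distance by $1-e^{-\eta}\le\eta$. ∎

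To estimate $v_\theta$, put $y_i=l_i(\theta)-\mu(\theta)$ and $R_\theta=\max_i l_i(\theta)-\min_i l_i(\theta)$. Jensen's inequality gives $\sum_j e^{uy_j}\ge n$, so the reweighted probability of $i$ is at most $e^{uy_i}/n$. A variance is at most the second moment about any point. Taking that point to be $\mu$, or the midpoint of the range, gives

$$\sigma_\theta^2\le v_\theta\le\frac1n\sum_i y_i^2\,e^{s\max(y_i,0)}\le e^{s\max_i y_i}\,\sigma_\theta^2,\qquad v_\theta\le \frac{R_\theta^2}4 .\tag{4}$$

**Bounded likelihoods.** If $p(x\mid\theta)\le C$, then $\max_i y_i\le\log C-\mu(\theta)$. So $v_\theta=(1+O(s))\sigma_\theta^2$ uniformly on any set where $\mu$ is bounded below. On such a set, (1) holds under Li and Wong's condition on $\gamma$ as they state it.

**Arbitrary likelihoods.** Let the data be i.i.d. with a bounded density $p_*$. Fix a $\theta$ at which the log likelihood has finite variance. For $s\le\frac12$ we have $y^2e^{s\max(y,0)}\le y^2+8e^y$, so

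$$v_\theta\le\sigma_\theta^2+8e^{-\mu(\theta)}\cdot\frac1n\sum_i p(x_i\mid\theta).$$

Since $\mathbb E\,p(X\mid\theta)=\int p(x\mid\theta)p_*(x)\,dx\le\sup p_*$, the strong law gives $v_\theta=O(1)$ almost surely. Thus $\beta^{-1}\log F(\theta)=\mu(\theta)+O(n^{-(\tau-\lambda)})$, with no further assumption on the model.

**The setting of Wu, Wang and Wong.** Let the data be i.i.d. and the model fixed. Assumption 1 of [3] implies that $|l_i(\theta)-l_j(\theta)|\le h(x_i)+h(x_j)$ for all $\theta$, where $h\ge0$ and $\mathbb E e^{ch(X)}<\infty$ for some $c>0$. Then $|y_i|\le h(x_i)+\bar h$, where $\bar h$ is the sample mean of $h$. For $s\le c/2$, we combine (4) with $z^2\le 8c^{-2}e^{cz/2}$ for $z\ge0$ and obtain

$$\sup_\theta v_\theta\le 8c^{-2}e^{c\bar h}\cdot\frac1n\sum_i e^{ch(x_i)} .$$

The right side has a finite limit almost surely. If $\pi_T$ is proper, Corollary 2 gives $\mathrm{KL}(\pi_T\,\|\,f^*)=O(\beta^2/m)$ almost surely.

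## 4 Examples: the models used with MINT

We check the hypothesis of Theorem 1 on the two kinds of model in the experiments of [1].

### 4.1 Gaussian mixtures

Let $p(\cdot\mid\theta)$ be an equally weighted mixture of $J$ normal densities on $\mathbb R$, with means $\xi_j(\theta)$ and known variance $\rho^2\ge1$. This includes both mixtures in [1]. Put

$$d_i=\frac{\min_j|x_i-\xi_j(\theta)|}{\sqrt2\,\rho},\qquad \Delta=\frac{\max_i x_i-\min_i x_i}{\sqrt2\,\rho},\qquad b=\tfrac12\log(2\pi\rho^2)>0 .$$

Then $d_i^2+b\le -l_i\le d_i^2+b+\log J$. It follows that $|\mu|\ge b$ and $\min_i d_i\le\sqrt{|\mu|}$. Any two of the $d_i$ differ by at most $\Delta$, so

$$R_\theta\le2\Delta\sqrt{|\mu(\theta)|}+\Delta^2+\log J .$$

For data drawn from such a mixture, $\Delta=O(\sqrt{\log n})$ almost surely. By (4) we may take $\Gamma=O(\log^2 n)$. So for every $\lambda<\tau$, the error $\delta$ in (3) tends to zero uniformly over the whole unbounded parameter space.

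### 4.2 Logistic regression

Suppose the covariates $z_i$ and the parameter set satisfy $|\theta^\top z_i|\le M$. Each $l_i$ then lies in the interval $[-\log(1+e^M),\,-\log(1+e^{-M})]$, whose length is $M$. Hence $v_\theta\le M^2/4$ and $|\mu(\theta)|\ge\log(1+e^{-M})$. So (1) holds for every such dataset, with a constant that depends only on $M$.

## 5 The exact error term

The normal calculation in [1] identifies the relative error in (1) as $n^{-(\tau-\lambda)}\gamma(\theta)$. To confirm this, we apply Taylor's formula inside random blocks. The device of cutting a random permutation into blocks is borrowed from [8, Section 5].

**Proposition 3.** *With $k=\lfloor n/m\rfloor$,*

$$\Big(1-\frac1k\Big)e^{-sR_\theta}\,\frac{\beta s\sigma_\theta^2}2\ \le\ \log F(\theta)-\beta\mu(\theta)\ \le\ e^{sR_\theta}\,\frac{\beta s\sigma_\theta^2}2 .$$

**Proof.** The upper bound follows from (2) and (4).

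For the lower bound, shuffle the indices and cut the first $mk$ of them into $m$ blocks $B_1,\dots,B_m$ of size $k$. Choose one index uniformly and independently from each block. By symmetry the result is a uniform batch. Write $\bar a_B$ for the mean of the $a_i$ over a set $B$. Jensen's inequality gives

$$\log F=\log\mathbb E\prod_{j=1}^m\bar a_{B_j}\ge m\,\mathbb E\log\bar a_B,$$

where $B$ is a uniform $k$-element subset.

Let $\sigma_B^2$ be the variance of $l_i$ for $i$ uniform in $B$. After reweighting by $e^{ul_i}$ with $0\le u\le s$, each index of $B$ has probability at least $e^{-sR_\theta}/k$. The reweighted variance is therefore at least $e^{-sR_\theta}\sigma_B^2$, and Taylor's formula gives

$$\log\bar a_B\ge s\hat\mu_B+\tfrac12s^2e^{-sR_\theta}\sigma_B^2 .$$

Finally, $\mathbb E\hat\mu_B=\mu$, and

$$\mathbb E\sigma_B^2=\sigma_\theta^2-\operatorname{Var}\hat\mu_B=\sigma_\theta^2-\frac{n-k}{n-1}\cdot\frac{\sigma_\theta^2}{k}\ge\Big(1-\frac1k\Big)\sigma_\theta^2 .\qquad∎$$

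Since $\tau<1$, we have $k\to\infty$. So wherever $\mu(\theta)\ne0$ and $R_\theta=o(n^{\tau-\lambda})$,

$$F(\theta)=\exp\Big\{n^\lambda\mu(\theta)\Big(1+(1+o(1))\,n^{-(\tau-\lambda)}\gamma(\theta)\Big)\Big\}.$$

In both examples of Section 4, this holds uniformly on bounded parameter sets for the parametrizations used in [1].

## 6 Conclusions and future work

The equivalence of mini-batching and tempering follows from placing the invariant density between two classical means. The argument is finite and deterministic, and it covers every $\lambda<\tau$. Over that whole range, the equivalence is a statement about the exponent, as it is in [1]. With $v_\theta$ bounded, it also holds in total variation when $\lambda<\tau/2$, and Appendix A.2 shows that this threshold cannot be raised in general.

Like the original theorem, ours concerns the invariant distribution only. Zhao and Tang [6] give mixing bounds for a lazy chain that samples with replacement. It would be useful to have an equally elementary treatment of mixing for MINT.

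## References

[1] D. Li and W. H. Wong. Mini-batch tempered MCMC. arXiv:1707.09705, 2017.

[2] R. Bardenet, A. Doucet and C. Holmes. On Markov chain Monte Carlo methods for tall data. arXiv:1505.02827, 2015.

[3] T.-Y. Wu, Y. X. R. Wang and W. H. Wong. Mini-batch Metropolis-Hastings MCMC with reversible SGLD proposal. arXiv:1908.02910, 2019.

[4] C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37 (2009), 697–725.

[5] S. Bieringer, G. Kasieczka, M. F. Steffen and M. Trabs. The surrogate Gibbs-posterior of a corrected stochastic MALA: Towards uncertainty quantification for neural networks. arXiv:2310.09335.

[6] W. Zhao and R. Tang. Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721, 2026.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

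[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

## A Appendix

Both examples use the parameter space $\{0,1\}$.

### A.1 Bounded $\gamma$ alone is not enough

Let $Z$ be a positive integer random variable with $\mathbb P(Z\ge j)=j^{-3}$. It has finite variance. Choose disjoint intervals in $[0,1]$ of lengths $e^{-j}\,\mathbb P(Z=j)$ for $j\ge1$. Let $p(\cdot\mid1)$ equal $e^j$ on the $j$-th interval and zero elsewhere, and let $p(\cdot\mid0)$ be uniform on $[0,2]$.

Draw the data from $p(\cdot\mid1)$. Then $l_i(0)=-\log2$, and the $l_i(1)$ are independent copies of $Z$. So $\gamma(0)=0$, while $\mu(1)$ and $\gamma(1)$ have finite limits almost surely.

Take $\tau=1/2$ and $\lambda=2/5$. The number of $i$ with $l_i(1)\ge n^{1/7}$ is binomial with mean asymptotic to $n^{4/7}$. It therefore exceeds $m$ with probability tending to one. In that event some batch has $\hat\mu_I(1)\ge n^{1/7}$. That batch has probability at least $n^{-m}$, so

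$$\beta^{-1}\log F(1)\ge n^{1/7}-n^{1/10}\log n\longrightarrow\infty .$$

Since $\beta^{-1}\log F(0)=-\log2$, the quantity $\beta^{-1}\log\big(f^*(1)/f^*(0)\big)$ diverges in probability. Under (1) it would stay bounded.

### A.2 Total variation convergence can fail when $\lambda\ge\tau/2$

Let $n$ be even and let $l_i(0)=-2$ for all $i$. Let $l_i(1)=-1$ for half of the indices and $l_i(1)=-3$ for the other half. Then $\mu(0)=\mu(1)=-2$ and $v_\theta\le1$, so (3) holds with $\Gamma=1/4$.

The tempered posterior gives the two points equal mass. By Proposition 3, however,

$$\log\frac{f^*(1)}{f^*(0)}=\Big(\frac12+o(1)\Big)\,n^{2\lambda-\tau},$$

which does not tend to zero when $\tau/2\le\lambda<\tau$.
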